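\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\trans}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{{\rm op}}
\newcommand{\F}{{\rm F}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title{Fitting the Spectrum Does Not Beat the Trace Norm:\\ Sum-of-Squares Lower Bounds for Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral $(k,p)$-support norm lets a convex method use the rank and the spectral decay of an unknown matrix. The sum-of-squares hierarchy gives ever tighter convex relaxations of the same problem. We prove lower bounds for every fixed level of this hierarchy in sparsely sampled random matrix completion, once the rank bound exceeds a constant that depends on the level. With noise at the critical scale, every level returns asymptotically the same matrix as the $(k,p)$-support norm, outside a vanishing fraction of rows and columns, and no choice of parameters improves on the trace norm. Given the exact singular values, every level returns the trace norm estimate. Without noise, and again given the exact singular values, every level needs $(6-o(1))nk$ entries to recover a well conditioned $n\times n$ matrix of rank $k$, where $\log n\ll k\le n^{o(1)}$. This is three times the number of parameters. Both results follow from a deterministic theorem that extends local second moments to pseudo-expectations of any fixed degree.
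\end{abstract}

{\bfseries Keywords.} $k$-support norm, trace norm, matrix completion, sum-of-squares hierarchy, cumulants.

\section{Introduction}

The standard convex method for completing a low rank matrix is trace norm regularization. It makes no use of the value of the rank or of the sizes of the singular values, and much work has gone into tighter relaxations that do.

McDonald, Pontil and Stamos \cite{MPS16} proposed the spectral $(k,p)$-support norm, which convexifies the constraints ${\rm rank}(W)\le k$ and $\|\sigma(W)\|_p\le\alpha$. The parameter $p$ is meant to match the decay of the spectrum. They observed gains over the trace norm and asked for a statistical analysis. Behind their proposal lies a broader question: \emph{how much can a convex relaxation gain from knowing the spectrum?}

An answer must go beyond norms. A norm convexifies the constraints separately from the data, and a relaxation is tighter if it treats the two together. The sum-of-squares hierarchy \cite{Lasserre,Parrilo} does this systematically. For a given spectrum, each level is a semidefinite program of polynomial size, and the levels converge to the nonconvex problem. In rank one the gain is dramatic: the second level completes any matrix with nonzero entries whenever the completion is unique \cite{CD}.

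We show that for larger ranks the picture is very different. In a noisy model we determine the output of every fixed level. Its error is at least that of the trace norm, and up to three times that of a simple nonconvex estimator. In the noiseless model we show that no fixed level succeeds with fewer than $(6-o(1))nk$ entries. Both statements hold even when the relaxation is given every singular value of the unknown matrix.

Our contributions are as follows: i) we place the $(k,p)$-support norm at the base of a hierarchy of relaxations (Section \ref{sec:def}); ii) we prove a lifting theorem, valid for every sparse pattern of observations, which constructs pseudo-expectations that match the data and the spectrum exactly (Section \ref{sec:lift}); iii) we show that under noise the hierarchy collapses to the norm, and we compute the error (Section \ref{sec:noisy}); and iv) we prove the lower bound for exact completion (Section \ref{sec:exact}). Four auxiliary results are proved in the appendix.

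{\bf Notation.} We write $\sigma(W)$ for the nonincreasing vector of singular values, and $\|W\|_\F$, $\|W\|_\op$, $\|W\|_{\tr}$ for the Frobenius, operator and trace norms. The norms $\|W\|_4$ and $\|W\|_\infty$ are entrywise. A set $\Omega$ of positions in an $n\times n$ matrix is also a bipartite graph on $n$ row vertices and $n$ column vertices. Distances and balls refer to this graph. The matrix $\Omega(W)$ agrees with $W$ on $\Omega$ and is zero elsewhere. An array whose indices are vertices, or pairs (vertex, coordinate), is \emph{$\rho$-local} if the vertices of each nonzero entry are pairwise within distance $\rho$. The blocks of a $2n\times 2n$ matrix $M$ are $M_{11},M_{12},M_{21},M_{22}$. We abbreviate ``with probability tending to one'' to whp.

\section{Background and Previous Work}

The $k$-support norm was introduced in \cite{AFS} and extended to matrices in \cite{MPS14}. By \cite{MPS16}, the spectral $(k,p)$-support ball of radius $\alpha$ is
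\[
{\rm co}\{W:{\rm rank}(W)\le k,\ \|\sigma(W)\|_p\le\alpha\}.
\]
For $p=1$ it is the trace norm ball. Other orthogonally invariant norms are treated in \cite{GG}.

With Gaussian measurements, the trace norm recovers an $n\times n$ matrix of rank $k\ll n$ from about $6nk$ measurements, and this constant is sharp \cite{CRPW,DGM,ALMT}. For sampled entries the optimal order under incoherence is determined in \cite{Hariri}. In denoising, the risk of soft thresholding is computed in \cite{GD}, and \cite{Nadakuditi} explains why convex penalties cannot produce the optimal shrinkage of singular values. These results concern norms and penalties. They leave open the power of lifted relaxations, such as those developed in \cite{CD,BCLP,CP}.

The closest work is that of Kunisky and Yu \cite{KY}. They show that refuting $UV\trans=A$, where $U,V$ have $k$ columns and ${\rm rank}(A)>k$, requires sum-of-squares degree exactly $2k+2$. Their bound persists under sufficiently large norm budgets, and its dependence on $k$ is better than ours. In estimation, however, the budget is that of the true matrix, and the comparison with the trace norm depends on its leading constant. Our results hold at this budget, with the whole spectrum prescribed.

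Extensions of degree two pseudo-moments on the hypercube were constructed, by different methods, in \cite{MRX,Kunisky}. We borrow three other ideas: coprime leading terms for inner product equations \cite{CW}, the Alon--Boppana bound \cite{Nilli}, and alternating least squares on directed edges \cite{GM}.

\section{The Lifted $(k,p)$-Support Relaxations}\label{sec:def}

Let $\sigma\in\R^k_+$ and $\Sigma=\diag(\sigma)$. The matrices of rank at most $k$ with singular values $\sigma$ are the products $UV\trans$, where $U,V\in\R^{n\times k}$ and
\begin{equation}\label{eq:gram}
U\trans U=V\trans V=\Sigma .
\end{equation}
We write $u_i\in\R^k$ for the row of $U$ or $V$ that belongs to the vertex $i$.

\begin{definition}
A pseudo-expectation of level $D$ is a linear functional $\pE$ on polynomials of degree at most $2D$ such that $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le D$. It satisfies the equation $c=0$ if $\pE[cf]=0$ whenever $\deg(cf)\le2D$. We let $\cP_D(\sigma)$ be the set of those in the variables $U,V$ that satisfy \eqref{eq:gram}. The mean of $\pE$ is $\overline W=\pE[UV\trans]$.
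\end{definition}

Let $\cS\subset\R^k_+$ be a compact set of admissible spectra, and let $Y$ be the data. The \emph{level $D$ estimator} is the mean of any solution of
\begin{equation}\label{eq:est}
\min\left\{\pE\,\|\Omega(Y-UV\trans)\|_\F^2:\ \sigma\in\cS,\ \pE\in\cP_D(\sigma)\right\}.
\end{equation}
We do not relax the minimization over $\sigma$, which only makes the problem tighter. The \emph{convex hull estimator} minimizes $\|\Omega(Y-W)\|_\F$ over the convex hull of the matrices with spectrum in $\cS$. For $\cS=\{\sigma\in\R^k_+:\|\sigma\|_p\le\alpha\}$ it is the estimator of \cite{MPS16}. The next result shows that \eqref{eq:est} is at least as tight.

\begin{proposition}\label{prop:hull}
If $D\ge2$, the mean of every $\pE\in\cP_D(\sigma)$ lies in the convex hull of the matrices with spectrum $\sigma$.
\end{proposition}

\section{Constructing Pseudo-Expectations}\label{sec:lift}

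Our main tool says that a matrix of rank $k$, plus a local matrix of arbitrary rank, is accepted as a matrix of rank $k$. The local part is charged only its trace.

\begin{theorem}\label{thm:lift}
For all $D,\rho\ge1$ there is $K$ with the following property. Let $4D^2+6\le k\le B$ and $n\ge B^K$. Let $\Omega$ have maximum degree at most $B$, and let $\sigma\in(0,Bn]^k$. Let $A,A'\in\R^{n\times k}$, and let $M\succeq0$ be a $\rho$-local $2n\times2n$ matrix with $\tr M_{11},\tr M_{22}\le\nu$. Suppose that the entries of $A,A',M$ are bounded by $B$, and that for some $k\times k$ matrix $T\succeq0$ of trace one
\begin{equation}\label{eq:budget}
A\trans A+\nu T\preceq\Sigma-\frac nB I,\qquad A'^{\top}A'+\nu T\preceq\Sigma-\frac nB I .
\end{equation}
Put $W^\circ=AA'^{\top}+M_{12}$. Then some $\pE\in\cP_D(\sigma)$ satisfies the equations $\Omega(UV\trans)=\Omega(W^\circ)$ and has $\|\overline W-W^\circ\|_\F\le n/B$. Moreover, $\pE[(B^K-\|u_i\|_2^2)f^2]\ge0$ for all $i$ and all $f$ of degree less than $D$.
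\end{theorem}

We first impose the observed entries and then the spectrum. Constants in this section depend only on $D$ and $\rho$.

\subsection{Matching the Observed Entries}

Declare some pairs (vertex, coordinate) \emph{active}. Let $g_i\in\R^k$ have a variable in each active coordinate and zeros elsewhere. Let $E\subseteq\Omega$ be a set of edges, each endpoint of which has at most three inactive coordinates. Given vectors $\mu_i\in\R^k$ and a symmetric matrix $C$ indexed by the active pairs, with $k\times k$ blocks $C_{ij}$ padded by zeros, define for $e=(i,j)\in E$
\[
q_e(g)=g_i\cdot g_j,\qquad c_e(g)=q_e(g)+\mu_i\cdot g_j+g_i\cdot\mu_j-\tr C_{ij}.
\]
We identify a homogeneous polynomial $F$ of degree $t$ with the symmetric tensor for which $F(g)=\langle F,g^{\otimes t}\rangle$. We write $\|F\|^2$ for the sum of its squared entries, and add over homogeneous parts in general.

\begin{proposition}\label{prop:ext}
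Let $D^2+6\le k\le B$, and let $\Omega$ have maximum degree at most $B$. Suppose that $C$ is $\rho$-local, $C\succeq I/B$, and the entries of $\mu$ and $C$ are bounded by $B$. Then there is a pseudo-expectation of level $D$ with $\pE g=0$ and $\pE gg\trans=C$ that satisfies all equations $c_e=0$. Furthermore, if $\deg\phi\le2$, $\pE\phi=0$ and $\deg f\le D-2$, then
\begin{equation}\label{eq:mult}
\pE[\phi^2f^2]\le B^{O(1)}\,\|\phi-\phi(0)\|^2\ \pE f^2 .
\end{equation}
\end{proposition}

Let $\Delta_e=q_e(\partial)$. Call $F$ \emph{harmonic} if $\Delta_eF=0$ for all $e$, or equivalently if $F$ is orthogonal to the ideal generated by the $q_e$. We need one algebraic fact about small sets of vertices.

\begin{lemma}\label{lem:alg}
Let $k\ge D^2+6$ and let $S$ be a set of at most $2D$ vertices. Consider polynomials in the variables of $S$, and edges of $E$ inside $S$.

(a) Let $Q_e$ be homogeneous of degree $t-2$, where $t\le2D$, with $\Delta_{e'}Q_e=\Delta_eQ_{e'}$ for all $e,e'$. Then some homogeneous $\Phi$ of degree $t$ solves $\Delta_e\Phi=Q_e$ for all $e$. Its coefficients are at most $k^{O(1)}$ times the largest coefficient of the $Q_e$, in absolute value.

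(b) There is a set $\mathcal Z_S$ of $k^{O(1)}$ real common zeros of the $q_e$, with entries $O(1)$, such that $\|F\|^2\le\sum_{z\in\mathcal Z_S}F(z)^2$ for every homogeneous harmonic $F$ of degree between $1$ and $D$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:ext}]
We prescribe cumulants $\kappa_t$, that is, we set
\[
\pE f=f(\partial)e^{\Psi(\theta)}\big|_{\theta=0},\qquad \Psi(\theta)=\sum_{t=2}^{2D}\frac{\kappa_t(\theta)}{t!},\qquad\kappa_2=C .
\]
The equations will determine each cumulant up to a harmonic term. We choose that term so large that it forces positivity.

\emph{Step 1: the equations.} Let $\rho_2=\rho$ and $\rho_t=2\rho_{t-1}+1$. We construct $\rho_t$-local tensors $\kappa_t$ such that
\begin{equation}\label{eq:S}
e^{-\Psi}c_e(\partial)e^\Psi=\Delta_e\Psi+\nabla_i\Psi\cdot\nabla_j\Psi+\mu_i\cdot\nabla_j\Psi+\mu_j\cdot\nabla_i\Psi-\tr C_{ij}
\end{equation}
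has no terms of degree at most $2D-2$. Then $\pE$ satisfies $c_e=0$. The constant term vanishes because $\kappa_2=C$.

Suppose that the partial sum $\Psi_{<t}$ removes all terms of degree less than $t-2$. Then $c_e(\partial)e^{\Psi_{<t}}$ is a homogeneous polynomial $Q_e$ of degree $t-2$ plus higher terms. The operators $c_e(\partial)$ commute, so comparing terms of degree $t-4$ gives $\Delta_{e'}Q_e=\Delta_eQ_{e'}$.

Grade polynomials by their degree in each vertex. The system $\Delta_e\Phi_t=-t!\,Q_e$ splits into one system for each multidegree, involving at most $t$ vertices. Solve each by Lemma \ref{lem:alg}(a), keeping the part of that multidegree. By \eqref{eq:S}, all vertices occurring in $Q_e$ are within distance $\rho_{t-1}$ of $i$ or $j$. Hence $\Phi_t$ is $\rho_t$-local. Its entries are bounded by a polynomial in $B$ and the largest entry of the earlier cumulants.

For $2\le a\le D$ put
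\[
H_a=\sum_S\sum_{z\in\mathcal Z_S}z^{\otimes2a},
\]
where $S$ ranges over the sets of at most $a$ vertices of diameter at most $\rho_{2a}$. This tensor is $\rho_{2a}$-local with entries $B^{O(1)}$. It is harmonic, because $q_e(z)=0$ for every $e\in E$. We may therefore set
\[
\kappa_t=\Phi_t\quad(t\text{ odd}),\qquad\kappa_{2a}=\Phi_{2a}+L_aH_a .
\]
Fix $\eta\in(0,1)$, to be chosen below. We take $L_a\ge1$ to be the least number such that
\begin{equation}\label{eq:L}
\text{the entries of $\kappa_2,\dots,\kappa_{2a-1}$ and $\Phi_{2a}$ are bounded by }\eta\sqrt{L_a}.
\end{equation}
These tensors involve only $L_2,\dots,L_{a-1}$, so the definition is not circular. Put $L_1=1$ and $H_1=C$.

\emph{Step 2: positivity.} Define the Wick polynomial $\wick F=F(\partial_\theta)e^{\theta\cdot g-\Psi(\theta)}|_{\theta=0}$. It equals $F$ plus terms of lower degree. A homogeneous polynomial is the sum of a harmonic one and an element of the ideal of the $q_e$. By induction on the degree, every $f$ can thus be written as
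\begin{equation}\label{eq:red}
f=\wick F+\sum_ec_eh_e,\qquad F\text{ harmonic},\quad\deg F\le\deg f,\quad\deg h_e\le\deg f-2 .
\end{equation}
If $\deg f\le D$, then $\pE f^2=\pE(\wick F)^2$, and
\begin{equation}\label{eq:wick}
\pE(\wick F)^2=F(\partial_\theta)F(\partial_{\theta'})\,e^{\Psi(\theta+\theta')-\Psi(\theta)-\Psi(\theta')}\big|_{\theta=\theta'=0}.
\end{equation}
Expand \eqref{eq:wick}. For each pair of homogeneous parts $F_t,F_{t'}$, there is one term for each partition of their $t+t'$ indices into blocks that all meet both tensors. In that term, each block is contracted with the cumulant of its size.

Split each $\kappa_{2a}$, $a\ge2$, on a block with $a$ indices on each side into $L_aH_a$ and $\Phi_{2a}$. Call a block \emph{main} if, for some $a\ge1$, it has $a$ indices on each side and carries $L_aH_a$. There are $O(1)$ terms in all.

Let $P_1=I$. For $a\ge2$, let $P_a$ be the coordinate projection onto $\rho_{2a}$-local tensors of order $a$. For a possibly empty sequence $\lambda=(a_1,\dots,a_m)$ of positive integers with sum $t\le D$, put
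\[
N_\lambda=L_{a_1}\cdots L_{a_m}\,\|(P_{a_1}\otimes\dots\otimes P_{a_m})F_t\|^2,\qquad N=\sum_\lambda N_\lambda\ge\|F\|^2 .
\]
View $H_a$ as a quadratic form on tensors of order $a$. On harmonic symmetric tensors we have $H_a\succeq P_a/B$. For $a=1$ this is the hypothesis on $C$. For $a\ge2$ it follows by applying Lemma \ref{lem:alg}(b) to the restriction to each $S$, which is again harmonic.

Since $F_t$ is harmonic, it lies in the tensor product of the spaces of harmonic symmetric tensors of orders $a_1,\dots,a_m$. So a term whose blocks are all main, of sizes $\lambda$, is at least $B^{-D}N_\lambda$. Every $\lambda$ occurs up to reordering. These terms therefore total at least $B^{-O(1)}N$.

Now consider any other term, and view each block as an operator from one side to the other. By locality it has $B^{O(1)}$ nonzero entries in each row and column. Its norm is thus at most $B^{O(1)}$ times its largest entry. There are two cases.
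\begin{itemize}
\item A main block has norm at most $B^{O(1)}L_a$, and is unchanged by multiplication by $P_a$ on both sides. We record a part of size $a$ on each side.
\item Any other block has $a\ge2$ indices on one side and $b\le a$ on the other. It carries $\kappa_{a+b}$ with $b<a$, or $\Phi_{2a}$. By \eqref{eq:L} its norm is at most $B^{O(1)}\eta\sqrt{L_a}$. It is unchanged by multiplication by $P_a$ on the first side. We record a part of size $a$ there, and $b$ parts of size one on the other side.
\end{itemize}
Let $\lambda,\lambda'$ be the recorded sequences. The second case occurs at least once, so the term is at most $B^{O(1)}\eta\sqrt{N_\lambda N_{\lambda'}}\le B^{O(1)}\eta N$ in absolute value. None of these exponents depends on $\eta$. Choosing $\eta$ to be a large negative power of $B$, we obtain
\begin{equation}\label{eq:pos}
\pE f^2\ge B^{-O(1)}\|F\|^2 .
\end{equation}
With this choice, all cumulants have entries $B^{O(1)}$.

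\emph{Step 3: the bound \eqref{eq:mult}.} By \eqref{eq:red} we may replace $f$ by $\wick F$. We have $\phi=\wick{\phi'}$ with $\phi'=\phi-\phi(0)$. Multiplying generating functions shows that $\phi\,\wick F=\wick G$. Here $G$ is a sum of $O(1)$ symmetrized tensors, each obtained by contracting some indices of $F$ and $\phi'$ through blocks that meet both. Hence $\|G\|\le B^{O(1)}\|F\|\|\phi'\|$. By \eqref{eq:wick}, $\pE(\wick G)^2\le B^{O(1)}\|G\|^2$. Now use \eqref{eq:pos}.
\end{proof}

\subsection{Matching the Spectrum}

Equations \eqref{eq:gram} are not local. We reserve a small fraction of the rows to absorb the fluctuations of the others.

\begin{proof}[Proof of Theorem \ref{thm:lift}]
Let $\tau=n/(2B)$, and let the $\mu_i$ be the rows of $A$ and $A'$. Form $C$ from $M\otimes T$ by adding
\[
\big(\Sigma-\tau I-A\trans A-(\tr M_{11})T\big)/n\succeq I/(2B)
\]
to the diagonal block of each row vertex, and likewise for column vertices. Then, for every row $i$ and column $j$, and with the sum taken over either side,
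\begin{equation}\label{eq:two}
\mu_i\cdot\mu_j+\tr C_{ij}=W^\circ_{ij},\qquad\sum_l(\mu_l\mu_l\trans+C_{ll})=\Sigma-\tau I .
\end{equation}

Let $w$ range over the $k^2$ vectors $e_s$ and $e_s\pm e_{s'}$, $s<s'$, with a separate copy for each side of the graph. For each $w$ fix a coordinate vector $e_w$ outside the support of $w$. Let $m=\lceil n/B^{K_0}\rceil$, where $K_0$ is a large constant. Greedily reserve $2m$ vertices for each $w$ on its side, so that all reserved vertices are at mutual distance at least three. Let $E$ consist of the edges between unreserved vertices. We make three changes.
\begin{itemize}
\item If $i$ is reserved for $w$, make all its coordinates inactive and set $\mu_i=e_w$.
\item If $j$ is a neighbor of such an $i$, make the coordinates in the supports of $w$ and $e_w$ inactive. Change $\mu_j$ in these coordinates so that $\mu_j\cdot w=0$ and $\mu_j\cdot e_w$ is the entry of $W^\circ$ on the edge between $i$ and $j$.
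\item Restrict $C$ to the active pairs. If the first identity in \eqref{eq:two} now falls short by $\xi\in\R$ on an edge of $E$, add $\left(\begin{smallmatrix}|\xi|&\xi\\ \xi&|\xi|\end{smallmatrix}\right)$ to $C$, in a coordinate that is active at both endpoints.
\end{itemize}
These changes have size $B^{O(1)}$ and involve $B^{O(1)}m$ vertices, with exponents independent of $K_0$. We still have $C\succeq I/(2B)$. Apply Proposition \ref{prop:ext} at level $2D$, with a power of $B$ in place of $B$.

Introduce new variables $\zeta_w$. Set $u_i=\mu_i+g_i$ at unreserved vertices. At the vertices reserved for $w$ set $u_i=e_w\pm\zeta_ww$, using each sign $m$ times. On $E$ we have $u_i\cdot u_j-W^\circ_{ij}=c_e$. On the other edges, $u_i\cdot u_j=W^\circ_{ij}$ identically. On each side, \eqref{eq:gram} becomes
\[
2m\sum_w\zeta_w^2\,ww\trans=S(g):=\Sigma-\sum_i(\mu_i+g_i)(\mu_i+g_i)\trans .
\]
This holds if $\zeta_w^2=p_w(g)$, where $\beta=\tau/(4k)$ and
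\[
2m\,p_{e_s\pm e_{s'}}=\beta\pm S_{ss'}/2,\qquad2m\,p_{e_s}=S_{ss}-2(k-1)\beta .
\]
By \eqref{eq:two}, the entries of $\pE S-\tau I$ are bounded by $B^{O(1)}m$, which is at most $\beta$ for large $K_0$. Hence $\beta/2\le2m\,\pE p_w\le2\tau$. It follows that $p_w=(1+\psi_w)\,\pE p_w$, where $\pE\psi_w=0$ and $\|\psi_w-\psi_w(0)\|\le B^{O(1)}/\sqrt n$.

Extend $\pE$ to polynomials in $(g,\zeta)$ by replacing each $\zeta_w^2$ with $p_w$, and discarding the terms that still contain some $\zeta_w$. Degrees do not increase, so the extension satisfies both $\zeta_w^2=p_w$ and $c_e=0$. A polynomial $f$ of degree at most $D$ reduces to $\sum_If_I(g)\prod_{w\in I}\zeta_w$ with $\deg f_I\le D-|I|$, and
\[
\pE f^2=\sum_I\Big(\prod_{w\in I}\pE p_w\Big)\sum_{J\subseteq I}\pE\Big[f_I^2\prod_{w\in J}\psi_w\Big].
\]
By Cauchy--Schwarz and \eqref{eq:mult}, the term indexed by $J$ is at most $(B^{O(1)}/\sqrt n)^{|J|}\,\pE f_I^2$ in absolute value. For large $K$ the term $J=\emptyset$ dominates, so $\pE f^2\ge0$.

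Each $\|u_i\|_2^2$ reduces to a quadratic polynomial in $g$ whose mean and nonconstant part have size $B^{O(1)}$. Thus $B^K-\|u_i\|_2^2$ is one more factor of the form $(1+\psi)$ times a positive constant, and the same argument gives the last claim.

Finally, $\overline W_{ij}=\mu_i\cdot\mu_j+\tr C_{ij}$. This differs from $W^\circ_{ij}$ only in $B^{O(1)}m$ rows and columns. So $\|\overline W-W^\circ\|_\F\le B^{O(1)}\sqrt{mn}\le n/B$ for large $K_0$.
\end{proof}

\subsection{Local Completions}

To apply Theorem \ref{thm:lift} we must explain a residual by a local matrix of small trace. Treating each row separately costs up to $\sqrt n\|R\|_\F$. On graphs with few short cycles we can halve this, and the factor $1/2$ gives the exact constants in the next section.

\begin{proposition}\label{prop:local}
For every $\eta>0$ there are $\rho$ and $K$ with the following property. Let $\Omega$ have maximum degree $\Delta$, and suppose that at most $n/K$ vertices have a cycle in their ball of radius $\rho$. For every $R$ supported on $\Omega$ there is a $2\rho$-local $M\succeq0$ with $\Omega(M_{12})=R$, $\|M\|_\infty\le K\Delta\|R\|_\infty$ and
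\[
\tr M_{11},\ \tr M_{22}\le\big(\tfrac12+\eta\big)\sqrt n\,\|R\|_\F+Kn^{3/4}\|R\|_4 .
\]
\end{proposition}

\section{Matrix Completion}

The unknown matrix $X$ has deterministic singular values. Its matrices of singular vectors $U_0,V_0$ are independent and uniformly distributed. Each position belongs to $\Omega$ independently with probability $\delta=d/n$. If $d/\log n\to\infty$, then whp all degrees are $(1+o(1))d$. By a first moment count, for fixed $\rho$, whp only $d^{O(1)}$ vertices have a cycle in their ball of radius $\rho$.

\subsection{Noisy Observations}\label{sec:noisy}

Let $X$ have fixed singular values $x_1\ge\dots\ge x_k\ge0$ and rank at most $k$. Let $Y_{ij}=X_{ij}+(\sqrt d/n)\,\xi_{ij}$, where the $\xi_{ij}$ are independent standard Gaussian. This is the noise scale at which the error has constant order. Let $\hat u_i,\hat v_i$ be the singular vectors of $\widetilde Y=\Omega(Y)/\delta$. Put $y_i=x_i+1/x_i$ if $x_i>1$, and $y_i=2$ otherwise. We write $W\simeq W'$ if $\|W-W'\|_\F\to0$ in probability after the deletion of $o(n)$ rows and columns.

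\begin{theorem}\label{thm:noisy}
Fix $D\ge2$ and $k\ge4D^2+6$, and let $(\log n)^3\le d\le n^{o(1)}$. Let $\cS=\{\sigma\in\R^k_+:\|\sigma\|_p\le\alpha\}$ with fixed $p\in[1,\infty]$ and $\alpha>0$, or let $\cS=\{x\}$ with $x_k>0$. Let $(\sigma^*,w)$ maximize
\[
J(\sigma,w)=\sum_{i=1}^k\big(4\sigma_i+2(y_i-2)w_i-w_i^2\big)\quad\text{over }\sigma\in\cS,\ 0\le w\le\sigma .
\]
If $\widehat W$ is the level $D$ estimator or the convex hull estimator, then
\[
\widehat W\simeq W_*:=\sum_{i=1}^kw_i\hat u_i\hat v_i\trans .
\]
\end{theorem}

\begin{proof}
All limits are in probability.

\emph{Step 1: the data.} Let $Z=\Omega(\xi)/\sqrt d$, so that $\widetilde Y=\Omega(X)/\delta+Z$. We have $\|Z\|_\F^2=(1+o(1))n$ and $\|Z\|_4^4=O(n/d)$, and the singular values of $Z$ follow the quarter circle law. The standard norm bounds for matrices with independent entries \cite{BvH} give
\begin{equation}\label{eq:mix}
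\|Z\|_\op\to2,\qquad\|\Omega(\mathbf1\mathbf1\trans)/\delta-\mathbf1\mathbf1\trans\|_\op=O(n/\sqrt d).
\end{equation}
The second bound implies $\|\Omega(ab\trans)/\delta-ab\trans\|_\op=O(n/\sqrt d)\|a\|_\infty\|b\|_\infty$ for all vectors $a,b$. In particular $\|\widetilde Y-X-Z\|_\op\to0$. By \cite[Theorem 2.8]{BGN}, $\sigma_i(\widetilde Y)\to y_i$ for $i\le k$, and $\sigma_{k+1}(\widetilde Y)\to2$.

Let $y_i>2$, and let $\widehat Z=\left(\begin{smallmatrix}0&Z\\Z\trans&0\end{smallmatrix}\right)$. The singular vector equations give, in Euclidean norm,
\[
(\hat u_i,\hat v_i)=(y_i-\widehat Z)^{-1}(X\hat v_i,X\trans\hat u_i)+o(1).
\]
The main term is a bounded combination of images of the columns of $U_0,V_0$ under a bounded matrix that is independent of them. The sum of its fourth powers is therefore $O(1/n)$. Consequently, any $o(n)$ coordinates of $\hat u_i$ or $\hat v_i$ have norm $o(1)$.

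Obtain $u_i',v_i'$ from $\hat u_i,\hat v_i$ by setting to zero the $o(n)$ entries that exceed $d^{1/8}/\sqrt n$ in absolute value. Since $w_i=\min(\sigma_i^*,y_i-2)$ vanishes when $y_i=2$, the matrix $W'=\sum_iw_iu_i'v_i'^{\top}$ satisfies
\[
\|W'-W_*\|_\F\to0,\qquad\|\Omega(W')/\delta-W_*\|_\op\to0,\qquad\|\Omega(W')\|_\F^2/\delta\to\|w\|_2^2 .
\]

\emph{Step 2: a lower bound on the convex hull.} Up to scaling and an additive constant, the loss is $f(W)=\|\Omega(W)\|_\F^2/\delta-2\langle\widetilde Y,W\rangle$. Uniformly over $W$ of bounded trace norm,
\[
f(W)=\|\Omega(W-W')\|_\F^2/\delta-2\langle\widetilde Y-W_*,W\rangle-\|w\|_2^2+o(1).
\]
The top $k$ singular values of $\widetilde Y-W_*$ tend to the numbers $y_i-w_i\ge2$, in some order. We claim that $\langle\widetilde Y-W_*,W\rangle\le\langle\sigma^*,y-w\rangle+o(1)$ on the convex hull.

For the $\ell_p$ ball, the concave function $\sigma\mapsto\max_wJ(\sigma,w)$ has gradient $2(y-w)$ at $\sigma^*$. So $\sigma^*$ maximizes $\langle\sigma,y-w\rangle$ over $\cS$, and the claim follows from von Neumann's trace inequality. For $\cS=\{x\}$ we have $w_i=y_i-2$ for all $i$, and the claim is immediate.

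Since $2\langle\sigma^*,y-w\rangle+\|w\|_2^2=J(\sigma^*,w)=:J^*$, every $W$ in the convex hull satisfies
\begin{equation}\label{eq:lower}
f(W)\ge\|\Omega(W-W')\|_\F^2/\delta-J^*-o(1).
\end{equation}

\emph{Step 3: level $D$ attains the bound.} Fix a small $\eta>0$. Choose $\sigma\in\cS$ and $0\le w^\circ\le w$ with $w_i^\circ<\sigma_i$ for all $i$ and $J(\sigma,w^\circ)\ge J^*-\eta$. Let $A,A'$ have columns $\sqrt{w_i^\circ}\,u_i'$ and $\sqrt{w_i^\circ}\,v_i'$. Put
\[
\tau=\sum_i(\sigma_i-w_i^\circ),\qquad T=\diag(\sigma-w^\circ)/\tau,\qquad R=2(1-3\eta)\tau Z/n .
\]
Whp, Proposition \ref{prop:local} completes $R$ with traces at most $\nu=(1-\eta)\tau$. Then $\Sigma-A\trans A-\nu T=\eta\tau T+o(1)$, and likewise for $A'$.

Apply Theorem \ref{thm:lift} to $n\sigma,\sqrt nA,\sqrt nA',nM$ with $B=d^2$, and scale back. We get $\pE\in\cP_D(\sigma)$ that satisfies $\Omega(UV\trans)=\Omega(AA'^{\top})+R$. We have $\|R\|_\F^2/\delta=O(1/d)$. Also $\langle\widetilde Y,Z\rangle=(1+o(1))n$, because $\|\Omega(X)/\delta\|_\F=O(\sqrt{n/d})$. Therefore
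\begin{align*}
\pE f(UV\trans)&=\|w^\circ\|_2^2-2\langle y,w^\circ\rangle-4(1-3\eta)\tau+o(1)\\
&=-J(\sigma,w^\circ)+12\eta\tau+o(1).
\end{align*}

\emph{Step 4: conclusion.} For every pseudo-expectation we have $f(\overline W)\le\pE f(UV\trans)$. Since $\eta$ is arbitrary, Proposition \ref{prop:hull} shows that both estimators lie in the convex hull and have loss at most $-J^*+o(1)$. By \eqref{eq:lower}, $H=\widehat W-W'$ satisfies $\|\Omega(H)\|_\F^2/\delta\to0$.

As $\|H\|_{\tr}=O(1)$, we can write $H_{ij}=b_i\cdot b_j$ with $\sum_i\|b_i\|_2^2=O(1)$, summing over all vertices. Delete the $o(n)$ vertices with $\|b_i\|_2^2>d^{1/8}/n$, and call the result $H'$. The matrix with entries $(H'_{ij})^2=b_i^{\otimes2}\cdot b_j^{\otimes2}$ has trace norm $O(d^{1/8}/n)$. By \eqref{eq:mix},
\[
\|H'\|_\F^2\le\|\Omega(H')\|_\F^2/\delta+O(d^{-3/8})\to0.\qedhere
\]
\end{proof}

Let $m_i=x_i-1/x_i$ if $x_i>1$ and $m_i=0$ otherwise, and define
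\[
\mathcal R(w)=\sum_{i=1}^k\big(x_i^2-m_i^2+(m_i-w_i)^2\big).
\]

\begin{corollary}\label{cor:risk}
In Theorem \ref{thm:noisy} we have $\|\widehat W-X\|_\F^2\ge\mathcal R(w)-o(1)$, with asymptotic equality after the deletion of $o(n)$ rows and columns. Moreover,
\begin{equation}\label{eq:risk}
\mathcal R(w)\ge\sum_{x_i\le1}x_i^2+\sum_{x_i>1}\Big(6-\frac8{x_i}+\frac3{x_i^2}\Big).
\end{equation}
The trace norm ball of radius $\|X\|_{\tr}$ and the exact spectrum $\cS=\{x\}$ give the same $W_*$, and attain equality in \eqref{eq:risk}.
\end{corollary}

\begin{proof}
The function $t\mapsto\sum_{i\le j}\sigma_i(\widetilde Y+(t-1)X)$ is convex, with subgradient $\sum_{i\le j}\hat u_i\trans X\hat v_i$ at $t=1$. By Step 1 applied to $tX$, it converges to a function with derivative $\sum_{i\le j}m_i$ at $t=1$. Thus $\hat u_i\trans X\hat v_i\to m_i$ and $\|W_*-X\|_\F^2\to\mathcal R(w)$. Deleting $o(n)$ rows and columns changes this norm by $o(1)$, again by Step 1. Finally $w_i\le y_i-2\le m_i$, and $w_i=y_i-2$ in the two cases named.
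\end{proof}

The right side of \eqref{eq:risk} is the risk of soft thresholding \cite{GD}. Optimal shrinkage \cite{Nadakuditi} uses $w=m$, and pays $2-1/x_i^2$ for each $x_i>1$. For strong signals, every level of the hierarchy thus loses a factor close to three. The gains reported in \cite{MPS16} concern matrices of fixed size. Corollary \ref{cor:risk} shows that they do not persist in our asymptotic regime, for any decay of the spectrum.

\subsection{Exact Observations}\label{sec:exact}

\begin{theorem}\label{thm:exact}
For every $D\ge2$ and $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $X$ have rank $k$ and spectrum $\sigma$, where $k/\log n\to\infty$, $k\le n^c$ and $\sigma_1/\sigma_k\le n^c$. If $d\le(6-\epsilon)k$, then whp some $\pE\in\cP_D(\sigma)$ satisfies $\Omega(UV\trans)=\Omega(X)$ and has
\[
\|\overline W-X\|_\F\ge c\,\sigma_k\sqrt k .
\]
If the spectrum is flat and $d\le(4-\epsilon)k$, we can even have $\|\overline W\|_\F=o(\|X\|_\F)$.
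\end{theorem}

The spurious solution has zero loss and exactly the true spectrum. So no constraint or penalty on $\sigma$ can remove it. The proof needs a direction that shrinks all singular values and changes the observed entries little.

\begin{lemma}\label{lem:als}
Fix $h\in[1/6,1/5]$ and $\eta>0$. There are $c,K>0$ with the following property. Let $d=k/h$, $k/\log n\to\infty$ and $k\le n^c$. Let $\Lambda$ be a deterministic $k\times k$ matrix with $\|\Lambda\|_\op\le1$. Whp there are $P,P'\in\R^{n\times k}$, with entries bounded by $k^K/\sqrt n$, such that
\[
U_0\trans P=V_0\trans P'=I/2,\qquad\|P\|_\op^2,\ \|P'\|_\op^2\le2,
\]
and $R_1=n\,\Omega(PV_0\trans+U_0P'^{\top})$ and $R_2=n\,\Omega(P\Lambda P'^{\top})$ satisfy
\[
\|R_1\|_\F\le(1+\eta)\sqrt{nk(d-2k)},\qquad\|R_1\|_4^4+\|R_2\|_4^4\le Knk^3 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Enlarging $\Omega$ only adds equations, so let $d=(6-\epsilon)k$. Scale so that $\sigma_k=n$, and apply Lemma \ref{lem:als} with $\Lambda=n\Sigma^{-1}$. For a small constant $t>0$ put
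\[
A=U_0\Sigma^{1/2}-tnP\Sigma^{-1/2},\qquad A'=V_0\Sigma^{1/2}-tnP'\Sigma^{-1/2}.
\]
Then $A\trans A\preceq\Sigma-(t-2t^2)nI$, and likewise for $A'$. The residual is
\[
R=\Omega(X-AA'^{\top})=tR_1-t^2R_2 .
\]
By H\"older's inequality, $\|R_2\|_\F=O(k\sqrt n)$. Also $n^{3/4}\|R\|_4=O(nk^{3/4})$. Proposition \ref{prop:local} completes $R$ with traces at most
\[
\nu=tnk\,\big(\tfrac12+\eta\big)\Big((1+\eta)\sqrt{4-\epsilon}+O(t)+o(1)\Big).
\]
Choose $\eta$, and then $t\le\epsilon/40$, so that $\nu\le(1-\epsilon/10)tnk$. With $T=I/k$ we get $A\trans A+\nu T\preceq\Sigma-(\epsilon tn/20)I$, and likewise for $A'$.

Whp the rows of $U_0,V_0$ have norm $O(\sqrt{k/n})$. So Theorem \ref{thm:lift} applies with $B=(k\sigma_1/\sigma_k)^{O(1)}$, provided that $c$ is small. We have $\|\overline W-AA'^{\top}\|_\F\le n/B+B^{O(1)}\sqrt n=o(n)$, whereas
\[
U_0\trans(X-AA'^{\top})V_0=tnI-t^2n^2\Sigma^{-1}/4\succeq\tfrac34tnI .
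\]
Hence $\|\overline W-X\|_\F\ge tn\sqrt k/2$.

For the last claim take $d=(4-\epsilon)k$, $A=A'=0$ and $R=\Omega(X)$. The entries of $X$ have fourth moments $O(k^2)$. So $\|R\|_\F^2=(1+o(1))ndk$ and $n^{3/4}\|R\|_4=o(nk)$ in probability. Proposition \ref{prop:local} gives $\nu\le(1-\epsilon/10)nk$, and Theorem \ref{thm:lift} gives $\|\overline W\|_\F=o(n)$.
\end{proof}

\section{Conclusion}

We showed that a local second moment matrix, strictly within the spectral budget, extends to a pseudo-expectation of any fixed level with the prescribed rank and spectrum. In our noisy model the hierarchy therefore collapses to the $(k,p)$-support norm, and neither improves on the trace norm. Without noise, it needs $(6-o(1))nk$ entries. This is the threshold of the trace norm for Gaussian measurements. We have not proved a matching upper bound for sampled entries.

These are lower bounds for relaxations. They do not show computational hardness, and they do not restrict nonconvex post-processing. They also require the number of observations per row to be at most a small power of $n$. By the last claim of Theorem \ref{thm:lift}, Theorem \ref{thm:exact} survives incoherence constraints that are loose by a sufficiently large power of $k\sigma_1/\sigma_k$. Tight incoherence constraints are not covered, because our pseudo-expectations have heavy-tailed rows. It would be interesting to determine what such constraints can achieve, and to treat larger ranks.

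\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:hull}}

Assume that $\sigma$ is nonincreasing, and put $\sigma_{k+1}=0$. By Cauchy--Schwarz, columns with $\sigma_j=0$ do not contribute to $\overline W$. If $\sigma_j>0$, let $U_j,V_j$ be the first $j$ columns of $U,V$, with column $s$ divided by $\sqrt{\sigma_s}$.

Modulo \eqref{eq:gram}, $I-U_jU_j\trans$ equals its square. So $\pE U_jU_j\trans\preceq I$, and this matrix has trace $j$. The same holds for $V_j$. Hence $\pE U_jV_j\trans$ has operator norm at most one and trace norm at most $j$. Since $\overline W=\sum_j(\sigma_j-\sigma_{j+1})\pE U_jV_j\trans$, we get $\langle Z,\overline W\rangle\le\sum_j\sigma_j\sigma_j(Z)$ for every $Z$. The right side is the support function of the convex hull. \qed

\subsection{Proof of Lemma \ref{lem:alg}}

There are at most $D^2$ edges inside $S$. Choose distinct coordinates $s(e)$, each active at both endpoints of $e$. Give weight one to the variables $g_{i,s(e)}$ with $i\in e$, and weight zero to all others. Each $q_e$ has exactly one monomial of weight two, and these leading monomials are pairwise coprime.

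Hence the $q_e$ form a Gr\"obner basis and a regular sequence. Their syzygies are generated by the relations $q_{e'}q_e-q_eq_{e'}=0$ \cite[Chapters 15 and 17]{Eisenbud}. Let ${\rm NF}(f)$ be the remainder of $f$ on division by the $q_e$. A division step replaces a monomial by fewer than $k$ monomials of smaller weight. So dividing a monomial of degree at most $2D$ gives quotients with $k^{O(1)}$ terms and coefficients $k^{O(1)}$.

(a) On the degree $t$ part of the ideal define $\ell(\sum_eh_eq_e)=\sum_eh_e(\partial)Q_e$. This is well defined, because the hypothesis says that $\ell$ respects the generating syzygies. Define $\Phi$ by $f(\partial)\Phi=\ell(f-{\rm NF}(f))$ for all homogeneous $f$ of degree $t$. Taking $f=hq_e$ gives $\Delta_e\Phi=Q_e$. Taking monomials gives the bound.

(b) Let $I$ consist of the coordinates $s(e)$ and at most $D$ others. Set all variables with coordinates outside $I$ to zero. We claim that a nonzero remainder $N$ in the remaining variables is nonzero at some real common zero of the $q_e$.

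Let $N_0$ be the part of $N$ of top weight, and pick one of its monomials. It omits one of the two variables in the leading monomial of each $q_e$. Call that variable $\xi_e$ and the other $\xi_e'$. Choose a real point with all $\xi_e=0$, all $\xi_e'\ne0$ and $N_0\ne0$. Now divide the variables of weight one by a parameter $\tau$. After rescaling, the equations become $\xi_e\xi_e'+O(\tau)=0$, and $N$ becomes $N_0+O(\tau)$. For small $\tau\ne0$, the implicit function theorem solves these equations for the $\xi_e$ near the chosen point. This proves the claim.

Up to relabeling there are $O(1)$ such systems, each in $O(1)$ variables. So, for each $I$, there are $O(1)$ common zeros, with entries $O(1)$, whose values control all coefficients of a remainder of degree at most $D$. Let $\mathcal Z_S$ be the union of these points over $I$, with multiplicity.

Every monomial of $N={\rm NF}(F)$ survives for some $I$, and $N=F$ at common zeros. Thus $\|N\|^2\le O(1)\sum_zF(z)^2$. Since $F$ is orthogonal to the ideal, $\|F\|\le\|N\|$. Rescaling the points removes the constant. \qed

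\subsection{Proof of Proposition \ref{prop:local}}

Consider the atoms $\Omega(bb'^{\top})$, where $b,b'$ are unit vectors on the rows and on the columns, supported in a common ball of radius $\rho$. They form a compact symmetric set that spans the matrices supported on $\Omega$. Let $\nu$ be the atomic norm of $R$. Replacing each atom in an optimal decomposition by $(b,b')(b,b')\trans$ gives a $2\rho$-local $M\succeq0$, with $\Omega(M_{12})=R$ and both traces equal to $\nu$.

By duality $\nu=\langle Z,R\rangle$, where $Z$ is supported on $\Omega$ and its restriction to each ball has operator norm at most one. In particular its rows and columns have norm at most one. Let $Z'$ keep the entries with $|Z_{ij}|\le\vartheta$. The remaining entries satisfy $\sum|Z_{ij}|^{4/3}\le\vartheta^{-2/3}n$. With $s=\|Z'\|_\F^2/n$, H\"older's inequality gives
\[
\nu\le\sqrt{sn}\,\|R\|_\F+\vartheta^{-1/2}n^{3/4}\|R\|_4 .
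\]

Give each edge the weight $(Z'_{ij})^2$. The weighted degrees are at most one, and their average is $s$. Fix a rooted plane tree with $\rho$ edges. By Sidorenko's inequality for trees \cite{Sidorenko}, its homomorphisms into this weighted graph have total weight at least $2ns^\rho$. In a noninjective homomorphism some vertex repeats an earlier image, so these have total weight at most $2n\rho^2\vartheta^2$. Those whose root has a cycle in its ball have total weight at most $n/K$.

By depth-first traversal, the remaining pairs (tree, homomorphism) give distinct closed walks of length $2\rho$. In a ball that is a tree, the product of the entries of $Z$ along any closed walk is nonnegative. The sum of these products over closed walks of length $2\rho$ from the center is at most one. Writing $\mathrm{Cat}_\rho$ for the number of rooted plane trees, we obtain
\[
s^\rho\le1/\mathrm{Cat}_\rho+\rho^2\vartheta^2+1/K .
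\]
Since $\mathrm{Cat}_\rho^{1/\rho}\to4$, we can choose $\rho$, and then $\vartheta$ and $K$, so that $\sqrt s\le(1+\eta)/2$.

It remains to bound the entries. Fix a small $\eta'>0$, and set to zero the rows and columns of $M$ with $M_{ii}>\Delta\|R\|_\infty/\eta'$. Restore each edge at these vertices by adding a positive semidefinite $2\times2$ block with diagonal $|R_{ij}|$. Each trace grows by at most $2\eta'\nu$, and all entries are now at most $(1+1/\eta')\Delta\|R\|_\infty$. \qed

\subsection{Proof of Lemma \ref{lem:als}}

Condition on a typical $\Omega$. Attach independent standard Gaussian vectors $\gamma_i\in\R^k$ to the vertices. Let $G$ have rows $\gamma_i$ for the row vertices, and realize $U_0=G(G\trans G)^{-1/2}$. Do the same for $V_0$.

Let $J$ consist of all, or all but one, of the neighbors of $i$. For vectors $b_l$, $l\in J$, define the linear map
\[
\mathcal L_{i,J}(b)=\operatorname*{argmin}_{a\perp\gamma_i}\sum_{l\in J}(\gamma_i\cdot b_l-a\cdot\gamma_l)^2 .
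\]
Set $a^0_{i\to j}=0$. Let $a^{t+1}_{i\to j}$ be the value of this map on $b_l=\gamma_l-a^t_{l\to i}$, using all neighbors except $j$. Fix a large integer $\ell$. Let $a_i$ be its value on $b_l=\gamma_l-a^\ell_{l\to i}$, using all neighbors.

Call a vertex \emph{good} if its ball of radius $\ell+2$ is a tree, and an edge good if its endpoints are. In Steps 1 and 2, limits and $O(\cdot)$ bounds hold in $L^q$ for every fixed $q$, uniformly over good vertices and edges.

\emph{Step 1: one regression.} Put $\lambda=h/(1-h)$. Suppose that the pairs $(\gamma_l,b_l)$ are independent of each other and of $\gamma_i$. Suppose also that each pair has an orthogonally invariant law, and that $\|b_l\|_2^2/k\to v$. We claim that
\begin{equation}\label{eq:reg}
\|\mathcal L_{i,J}(b)\|_2^2/k\to\lambda v .
\end{equation}
Given $\gamma_i$, the design $\Gamma$ has as rows the projections $\gamma_l^\perp$ of the $\gamma_l$ onto the hyperplane orthogonal to $\gamma_i$. It is a $|J|\times(k-1)$ standard Gaussian matrix. The squared norm in \eqref{eq:reg} is $\xi\trans N\xi$, where $\xi_l=\gamma_i\cdot b_l$ and $N=\Gamma(\Gamma\trans\Gamma)^{-2}\Gamma\trans$.

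Standard Wishart estimates give $\|N\|_\op=O(1/k)$ and $\tr N\to\lambda$. The law of $N$ is invariant under orthogonal conjugation, so $dN_{ll}\to\lambda$. By the law of large numbers, $\sum_lN_{ll}\xi_l^2=\lambda vk+o(k)$.

Reflecting a single pair $(\gamma_l,b_l)$ in the hyperplane preserves its law, fixes $\Gamma$ and changes the sign of $\xi_l$. By Khintchine's inequality for quadratic forms, the off-diagonal part is $O(\|N\|_\op\|\xi\|_4^2)=O(\sqrt k)$. This proves \eqref{eq:reg}.

\emph{Step 2: one edge.} On a tree, the messages entering a vertex depend on disjoint branches, and each is an orthogonally equivariant function of its branch. So \eqref{eq:reg} applies. Since $a^t_{l\to i}\perp\gamma_l$, it gives $\|a^t_{i\to j}\|_2^2/k\to v_t$, where $v_0=0$ and $v_{t+1}=\lambda(1+v_t)$. Thus $v_t\le h/(1-2h)\le1/3$. Applied to differences, it gives $\|a^{t+1}_{i\to j}-a^t_{i\to j}\|_2^2/k\to\lambda^{t+1}$.

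The formula for adding one observation to a regression reads
\[
a_i-a^{\ell+1}_{i\to j}=(\Gamma\trans\Gamma)^{-1}\gamma_j^\perp\Big(\gamma_i\cdot\gamma_j-\gamma_i\cdot a^\ell_{j\to i}-a^{\ell+1}_{i\to j}\cdot\gamma_j\Big),
\]
where $\Gamma$ is the full design at $i$. This vector has norm $O(1)$. The leverage $\gamma_j^\perp\cdot(\Gamma\trans\Gamma)^{-1}\gamma_j^\perp$ tends to $h$. Using the formula at both endpoints, we get
\begin{align*}
r_{ij}&:=\gamma_i\cdot\gamma_j-a_i\cdot\gamma_j-\gamma_i\cdot a_j\\
&\phantom{:}=(1-2h)\big(\gamma_i\cdot\gamma_j-a^\ell_{i\to j}\cdot\gamma_j-\gamma_i\cdot a^\ell_{j\to i}\big)+\text{error},
\end{align*}
where the error has $L^2$ norm at most $(2\lambda^{\ell/2}+o(1))\sqrt k$.

The pairs $(\gamma_i,a^\ell_{i\to j})$ and $(\gamma_j,a^\ell_{j\to i})$ are independent. By invariance $\E[a^\ell_{i\to j}\gamma_i\trans]$ is a multiple of the identity, and its trace is zero. So the three terms in the bracket are uncorrelated, and the bracket has second moment $(1+2v_\ell+o(1))k$. As $1+2v_\ell\le1/(1-2h)$,
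\begin{equation}\label{eq:r}
(\E r_{ij}^2)^{1/2}\le\big(\sqrt{1-2h}+2\lambda^{\ell/2}+o(1)\big)\sqrt k,\qquad\E r_{ij}^4=O(k^2).
\end{equation}
Also $r'_{ij}:=(\gamma_i/2-a_i)\trans\Lambda(\gamma_j/2-a_j)=O(\sqrt k)$. Indeed, replacing $a_i,a_j$ by $a^{\ell+1}_{i\to j},a^{\ell+1}_{j\to i}$ costs $O(\sqrt k)$. It leaves two independent, orthogonally invariant vectors of norm $O(\sqrt k)$.

\emph{Step 3: summation.} Since $k/\log n\to\infty$, whp all $\|\gamma_i\|_2\le2\sqrt k$ and all designs have least singular value at least one. Then all $a_i$ have norm $k^{O(1)}$. There are only $k^{O(1)}$ bad vertices and edges, so they contribute $k^{O(1)}$ to each sum below. Each good term is independent of all but $k^{O(1)}$ others.

Write $\omega$ for quantities of size $k^{O(1)}/\sqrt n$, which tend to zero if $c$ is small. Let $F$ have rows $a_i$ for the row vertices. At good vertices $\E\gamma_ia_i\trans=0$ and $\E a_ia_i\trans=(v_{\ell+1}+o(1))I$. By Chebyshev's inequality, whp
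\[
G\trans G/n=I+\omega,\qquad G\trans F/n=\omega,\qquad F\trans F/n\preceq I .
\]
Put $P=U_0/2-(I-U_0U_0\trans)F/\sqrt n$, and define $P'$ likewise. Then $U_0\trans P=I/2$ and $\|P\|_\op^2\le2$. The rows of $\sqrt nU_0$ and $\sqrt nP$ are $\gamma_i+\omega$ and $\gamma_i/2-a_i+\omega$.

So on $\Omega$ we have $(R_1)_{ij}=r_{ij}+\omega$ and $(R_2)_{ij}=r'_{ij}+\omega$. Sum over the $(1+o(1))nd$ edges, using \eqref{eq:r} and Chebyshev's inequality again. Since $d(1-2h)=d-2k$, the stated bounds follow for large $\ell$. \qed

\end{document}
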